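# Beyond Tree Sparsifiers: Node-Weighted Group Steiner Trees on Low-Treewidth and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Node-Weighted Group Steiner Tree problem (NW-GST) takes an undirected $n$-vertex graph with nonnegative node costs, a root, and $k$ vertex sets called groups. It asks for a cheapest tree that contains the root and meets every group.

Two kinds of guarantees are known on graphs of treewidth $w$. Chalermsook, Das, Laekhanukit and Vaz [SODA'17] obtained the ratio $O(\log n\log k)$ in time $n^{\tilde O(w^2)}$, and the time was later reduced to $n^{O(w\log w)}$. A recent theorem of Belgi and Nutov gives the ratio $O(w\log^2k)$ in polynomial time, with an exponent independent of $w$.

We improve both. We give deterministic algorithms with ratio $O(\log^2k)$ in time $n^{O(w/\log w)}$, and with ratio $O(\sqrt w\,\log^2k)$ in polynomial time. They are the two ends of one tradeoff, which needs only that every minor of the graph has a vertex of degree at most $w$. The proof constructs a sparsifier that represents trees as walks through a small family of vertex sets. We then apply the Group ATSP algorithm of Belgi and Nutov to it.

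## 1 Introduction

An instance of the Group Steiner Tree problem consists of an undirected graph $G=(V,E)$ on $n$ vertices, a root $r$, and groups $S_1,\dots,S_k\subseteq V$. A solution is a tree through $r$ that meets all groups. We minimize the cost of its edges (EW-GST) or of its nodes (NW-GST).

On trees, Garg, Konjevod and Ravi [10] obtained the ratio $O(\log n\log k)$. Halperin and Krauthgamer [13] ruled out $\log^{2-\varepsilon}k$ there, unless NP has quasi-polynomial Las Vegas algorithms.

On general graphs, the two cost models have recently been separated. For EW-GST, Hajiaghayi and Yun [12] achieved $O(\log n\log k)$ in polynomial time, and Belgi and Nutov [2] improved this to $O(\log^2k)$. For NW-GST, the Satisfiability Hypothesis excludes every deterministic polynomial-time ratio $2^{(\log n)^{1-\varepsilon}}$ [3]. On graphs of treewidth $w$, an algorithm for NW-GST must therefore pay for $w$ in its running time or in its ratio. This paper lowers both payments.

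**Previous Techniques and Barriers.** The first approach pays in running time. Chalermsook, Das, Laekhanukit and Vaz [5] unfold a dynamic program into a *tree sparsifier* of distortion 1 and size $n^{\tilde O(w^2)}$, and round a linear program on it. The resulting ratio $O(\log n\log k)$ does not depend on $w$. In later work with Even [6], the running time is $n^{O(w\log w)}$. The unfolding stores a table entry at each of $\Theta(\log n)$ levels, so even one bit per bag vertex leads to an exponent linear in $w$.

The second approach pays in ratio. Belgi and Nutov [3, Theorem 3] let a walk keep a short list of vertices to which it can return. They obtain the ratio $O(F\log^2k)$ in polynomial time, where $F=h\sqrt{\log(2+t/h)}$ if $G$ excludes a minor with $h$ vertices and $t$ edges. For the class of graphs of treewidth $w$, the best choice of excluded minor gives $F=\Theta(w)$. Their theorem also covers excluded subdivisions and a budgeted version, which we do not treat.

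### 1.1 Our Contributions

We replace the tree sparsifier by a *walk sparsifier*. This is a family of vertex sets, called states. A state lists vertices that are already connected to the root and can be reused for free. Moving to another state costs the price of reaching its vertices from the present one. In an $(\alpha,\beta)$ walk sparsifier there are at most $\beta$ states, and every rooted tree can be traversed at no more than $\alpha$ times its cost. Section 3 gives the formal definition.

The first theorem is a short consequence of [2].

**Theorem 1.1.** *Given an NW-GST instance and an $(\alpha,\beta)$ walk sparsifier for it with $\alpha\ge1$, one can deterministically compute an $O(\alpha\log\min\{n,k\}\log k)$-approximate solution in time polynomial in $\beta$ and the input length.*

Our main result is the construction of such sparsifiers.

**Theorem 1.2.** *Let $a\ge2$ and $\alpha\ge1$ be integers. Let $G$ be a rooted undirected graph with nonnegative node costs, in which every minor has a vertex of degree at most $a$. Put*
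$$\gamma=1+\frac{a}{\alpha^2}\cdot\frac{\log(2\alpha)}{\log a}.$$
*Then an $(O(\alpha),n^{O(\gamma)})$ walk sparsifier for $G$ can be constructed deterministically in time $n^{O(\gamma)}$.*

All hidden constants are absolute, and running times omit a fixed polynomial in the input length. We may take $a=w$ for treewidth $w\ge2$, and $a=O(h\sqrt{\log h})$ for $K_h$-minor-free graphs. The choices $\alpha=1$ and $\alpha=\lceil\sqrt a\,\rceil$ give the following.

**Corollary 1.1.** *Let $L=\log\min\{n,k\}\cdot\log k$. On undirected graphs, NW-GST has deterministic approximation algorithms with the guarantees below. They remain valid if edges have costs as well.*

| Graph | Ratio | Time |
|---|---|---|
| treewidth at most $w$, $w\ge2$ | $O(L)$ | $n^{O(w/\log w)}$ |
| treewidth at most $w$, $w\ge2$ | $O(\sqrt w\cdot L)$ | $n^{O(1)}$ |
| $K_h$-minor-free | $O(L)$ | $n^{O(h/\sqrt{\log h})}$ |
| $K_h$-minor-free | $O(\sqrt h\,\log^{1/4}h\cdot L)$ | $n^{O(1)}$ |

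*The algorithms need neither a tree decomposition nor the value of $w$ or $h$.*

The first row improves both the ratio and the time of the approximation theorem of [5, 6], and makes the exponent sublinear in $w$. The third row extends that theorem to minor-free graphs, with a ratio independent of the excluded minor. The other two rows replace the factor $F$ of [3] by its square root.

Unlike the sparsifier of [5], ours is not a tree, and its distortion at $\alpha=1$ is a constant larger than 1. We do not know whether $\sqrt w$ or $w/\log w$ is optimal.

### 1.2 Overview of Our Techniques

A depth-first traversal of a tree pays for a vertex $v$ each time it returns from a child. As in [3], we avoid these payments by letting the walk remember vertices. The task is to describe everything remembered along a root path in $O(\gamma\log n)$ bits.

Only children with shallow subtrees are difficult. Suppose that their locations are known approximately, as points of a set $P$. A contraction argument gives two possibilities. Either $v$ is one of $|P|^2$ special vertices and is cheap to name, or the relevant points lie in one of $|P|$ *bags* of size at most $a+1$.

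In the second case, an arbitrary subset of a bag takes about $a$ bits to describe. We instead cut each bag in advance into about $\sqrt a$ blocks, cheapest to connect first. Any subset $Z$ is then covered by $O(\sqrt a)$ blocks and singletons, none of which is more expensive to connect than $Z$. The walk connects and remembers one of these sets at a time, possibly through a vertex outside the tree. This is the source of the square root.

Different subtrees can afford different numbers of bits. We let each one spend in proportion to the logarithm of the drop in radius and size from its enclosing ball to its own ball. These drops telescope along a root path. We group the children into classes by doubling bit allowance. The losses of the classes form a geometric series, except for classes that can afford exact descriptions. All of those share a single return to $v$.

### 1.3 Further related work

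**Other algorithms.** On general graphs, NW-GST has an $O(\log^2k/\log\log k)$-approximation in time $n^{O(\log^{1+\varepsilon}k)}$, through Directed Steiner Tree [11]. This is preferable to the first row of Corollary 1.1 when $w$ is large. Chekuri et al. [7] give polynomial-time polylogarithmic approximations for group Steiner problems in planar digraphs.

**Sources of the tools.** Our graph parameter is the contraction degeneracy [4]. Telescoping ratios of ball sizes is a standard tool in metric embedding [8], and [12] uses it to describe tours with few bits. The contraction argument of Lemma 3.1 is familiar from kernelization [9]. Spiders in node-weighted network design go back to Klein and Ravi [15]. Lemma 3.2 adapts the square-root covering idea behind universal set cover [14] and sketches of subadditive functions [1].

## 2 Preliminaries

Logarithms are binary, and are taken to be at least 1 in asymptotic bounds. Minors are simple graphs, costs are rational, and $n\ge2$. The cost $c(H)$ of a subgraph is the total cost of its vertices.

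**Distances.** Let $\delta(x,y)$ be the least cost of an $x$–$y$ path, not counting $x$. This function obeys the triangle inequality, and $\delta(y,x)\le\delta(x,y)+c(x)$.

Let $d$ be the shortest-path distance when each edge $xy$ has length $c(x)+c(y)$. Then $\delta\le d$, and $d(x,y)\ge c(x)$ for $x\ne y$. We write $B(x,\rho)=\{y:d(x,y)\le\rho\}$.

The *spider cost* of a nonempty set $Z\subseteq V$ is
$$\sigma(Z)=\min_{y\in V}\Big(c(y)+\sum_{z\in Z}\delta(y,z)\Big).$$
A minimizing $y$ is a *center* of $Z$. The function $\sigma$ is monotone under inclusion.

**Results used.** Every minor of a graph of treewidth $w$ has treewidth at most $w$, and hence a vertex of degree at most $w$. Every $K_h$-minor-free graph has a vertex of degree $O(h\sqrt{\log h})$ [16, 17]. We also need the following algorithm for Group ATSP.

**Theorem 2.1** ([2, Theorem 1(i), and Corollary 9 with its proof]). *Consider a digraph with nonnegative rational arc lengths, a root, and $k$ sets of nodes. Suppose that some closed walk through the root has length $\ell$ and contains $s$ nodes that together meet all the sets. A deterministic polynomial-time algorithm finds a closed walk through the root that meets all the sets and has length $O(\log s\log k)\cdot\ell$.*

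## 3 Constructing the sparsifiers

We restrict $G$ to the component of $r$. For nonempty sets $A,A'\subseteq V$, define
$$\lambda(A,A')=\sum_{y\in A'}\min_{x\in A}\delta(x,y).$$
Keeping or dropping a vertex is thus free. The *length* of a sequence $A_0,\dots,A_m$ is $\sum_t\lambda(A_{t-1},A_t)$.

**Definition 1.** Let $\mathcal A$ be a family of nonempty subsets of $V$, called *states*, that includes $\{r\}$. A *tour* is a sequence of states that begins and ends with $\{r\}$. It *visits* every vertex that belongs to one of its states. We call $\mathcal A$ an *$(\alpha,\beta)$ walk sparsifier* if it has two properties.

- (Completeness) For every tree $H\subseteq G$ containing $r$, some tour of length at most $\alpha\,c(H)$ visits all vertices of $H$.
- (Size) $|\mathcal A|\le\beta$.

Soundness holds for every family, as Section 3.4 shows.

Fix $a$, $\alpha$ and $\gamma$ as in Theorem 1.2. For the construction we assume that $G$ is connected, has at most $n$ vertices, and has costs in $\{1,\dots,n\}$. Section 3.6 removes the assumption on the costs.

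### 3.1 Memory Gadgets

Let $P\subseteq V$ be nonempty and let $\rho>0$. For a vertex $x$ with $d(x,P)\le\rho$, let $\pi(x)$ be its nearest point in $P$. Ties are broken by a fixed order of $P$. For any vertex $v$, put
$$T(v)=\{\pi(u): uv\in E,\ d(u,P)\le\rho\}.$$

**Lemma 3.1 (Bag Lemma).** *In polynomial time we can compute a set $U\subseteq V$ with $|U|\le|P|^2$, and at most $|P|$ subsets of $P$, called bags, with the following properties. Each bag has at most $a+1$ elements. If $c(v)>\rho$ and $v\notin U$, then $T(v)$ is contained in a bag.*

*Proof.* The cells $\pi^{-1}(p)$, $p\in P$, are disjoint. They are also connected. Indeed, let $y$ lie on a shortest path from $x$ to $\pi(x)$. Then $d(y,P)\le\rho$. A point that $y$ preferred to $\pi(x)$ would also be preferred by $x$, so $\pi(y)=\pi(x)$.

Start with $U=P$ and the edgeless graph $J$ on $P$. Scan the vertices $v$ with $d(v,P)>\rho$. If $T(v)$ contains two points that are not yet adjacent in $J$, join one such pair and add $v$ to $U$. At the end, $|U|\le|P|+\binom{|P|}2\le|P|^2$.

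Each edge of $J$ has its own vertex $v$, which lies outside all cells and is adjacent to the two corresponding cells. Hence $J$ is a minor of $G$, and so is every subgraph of $J$. Repeatedly delete a vertex of minimum degree from $J$, forming a bag from this vertex and its current neighbors. Each bag has at most $a+1$ elements. Every clique of $J$ lies in the bag of its first deleted vertex.

Now let $c(v)>\rho$ and $v\notin U$. Then $v\notin P$, so $d(v,P)\ge c(v)>\rho$ and $v$ was scanned. Since $v$ was not added to $U$, the set $T(v)$ is a clique of $J$. ∎

**Lemma 3.2 (Block Lemma).** *Let $K\subseteq V$ have size $\kappa\ge1$, and let $q\ge1$ be an integer. There is a family $\mathcal B(K,q)$ of at most $2\kappa(2q)^{4\kappa/q^2}$ nonempty subsets of $K$ such that:*

1. *every nonempty $Z\subseteq K$ is covered by at most $2q$ members $Y$, each with $\sigma(Y)\le\sigma(Z)$;*
2. *if $q=1$, every nonempty subset of $K$ is a member.*

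*The family can be listed in time polynomial in $n$ and its size.*

*Proof.* Put $\theta=\lceil\kappa/q\rceil$ and $s=\lceil\kappa/q^2\rceil$. While at least $\theta$ points of $K$ remain, remove a set of $\theta$ remaining points with minimum spider cost, and call it a *block*. To find it, try each center $y$ with the $\theta$ remaining points $z$ of smallest $\delta(y,z)$. This produces at most $\min\{q,\kappa\}$ blocks.

Let $\mathcal B(K,q)$ consist of the blocks and all nonempty subsets of $K$ of size at most $s$. Property 2 is immediate.

For Property 1, take the blocks that were chosen while at least $\theta$ points of $Z$ remained. At each such moment a subset of $Z$ was a candidate, so the chosen block has spider cost at most $\sigma(Z)$. These blocks leave at most $\theta-1<\kappa/q\le qs$ points of $Z$ uncovered. Split those points into at most $q$ sets of size at most $s$. As subsets of $Z$, they also have spider cost at most $\sigma(Z)$.

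It remains to count. If $\kappa\le q^2$, then $s=1$ and the family has at most $2\kappa$ members. Otherwise $\kappa/q^2\le s\le2\kappa/q^2$, and the number of small subsets is at most
$$(e\kappa/s)^s\le(eq^2)^{2\kappa/q^2}\le(2q)^{4\kappa/q^2}.$$
Adding the blocks gives the stated bound. ∎

We use different values of $q$ for different sizes of $P$. For $i=0,1,2,\dots$, define
$$m_i=2^{2^i},\qquad q_i=\big\lceil\alpha\,2^{-|i-i_0|/2}\big\rceil,\qquad\text{where } i_0=\lfloor\log\log a\rfloor.$$
We have $q_i\le\alpha$. If $q_i\ge2$, then $q_i\le2\alpha\,2^{-|i-i_0|/2}$. Summing the geometric series gives
$$\sum_{i:\,q_i\ge2}q_i\le12\alpha.\tag{1}$$

**Definition 2.** Let $1\le|P|\le m_i$, and apply Lemma 3.1 to $(P,\rho)$. The *gadget* $\mathcal M(P,\rho,i)$ is the family consisting of

- the empty set,
- the singletons $\{v\}$ with $v\in U$, and
- the members of $\mathcal B(K,q_i)$ for all bags $K$.

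For $P=\emptyset$, the gadget contains only the empty set.

**Proposition 3.1.** $|\mathcal M(P,\rho,i)|\le m_i^{16\gamma}$.

*Proof.* A bag has size $\kappa\le\min\{a+1,m_i\}$. We first show that
$$\kappa\,2^{|i-i_0|}\le2a\,2^{i-i_0}.\tag{2}$$
For $i\ge i_0$ this follows from $\kappa\le2a$. For $i<i_0$, note that the sequence $m_i/4^i$ begins $2,1,1,4$ and increases from then on. Hence $m_i/4^i\le2m_{i_0}/4^{i_0}\le2a/4^{i_0}$, which gives (2).

Since $2^{i_0}>\frac12\log a$, inequality (2) yields
$$\frac{\kappa}{q_i^2}\le\frac{\kappa\,2^{|i-i_0|}}{\alpha^2}\le\frac{4a\,2^i}{\alpha^2\log a}.$$
Using $q_i\le\alpha$, we get $(2q_i)^{4\kappa/q_i^2}\le m_i^{16(\gamma-1)}$. There are at most $m_i$ bags. The gadget therefore has at most $1+m_i^2+2m_i^2\,m_i^{16(\gamma-1)}\le m_i^{16\gamma}$ members. ∎

### 3.2 Gluing the gadgets

**Regions.** For each integer $j\ge0$ with $2^j\le8n^2$, scan the vertices in nonincreasing order of $|B(x,2^j)|$. Add $x$ to a set $N_j$ if $B(x,2^j)$ is disjoint from the balls of the vertices added before it. By construction, every vertex $u$ has a point $\nu_j(u)\in N_j$ with
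$$d(u,\nu_j(u))\le2^{j+1}\qquad\text{and}\qquad|B(\nu_j(u),2^j)|\ge|B(u,2^j)|.\tag{3}$$

A *region* is a pair $R=(p,j)$ with $p\in N_j$. Its inner and outer balls are
$$\mathrm{in}(R)=B(p,2^j),\qquad\mathrm{out}(R)=B(p,3\cdot2^j).$$
A region $R'=(p',j')$ is a *successor* of $R$ if $j'<j$ and $\mathrm{in}(R')\subseteq\mathrm{out}(R)$. The *gap* of this pair is
$$g(R,R')=2^{j-j'}\,\frac{|\mathrm{out}(R)|}{|\mathrm{in}(R')|}\ \ge\ 2.$$

**Lemma 3.3.** *For every $m>0$, a region has at most $m$ successors of gap at most $m$. Consequently, $\sum_{R'}g(R,R')^{-3}\le1/2$, where the sum is over all successors of $R$.*

*Proof.* Consider the successors of $R=(p,j)$ with $j'=j-t$ and gap at most $m$. Their inner balls are disjoint subsets of $\mathrm{out}(R)$, each of size at least $2^t|\mathrm{out}(R)|/m$. So there are at most $m/2^t$ of them. Summing over $t\ge1$ proves the first statement.

It follows that the $\ell$-th smallest gap is at least $\max\{2,\ell\}$. The sum is thus at most $1/8+\sum_{\ell\ge2}\ell^{-3}<1/2$. ∎

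**Labels.** The *class* of a pair $(R,R')$ is the least $i\ge0$ with $g(R,R')\le m_i$. It satisfies $m_i\le g(R,R')^2$.

Let $P_i(R)$ be the set of points $p'$ of those successors $(p',j')$ of $R$ whose gap is at most $m_i$. By Lemma 3.3, $|P_i(R)|\le m_i$.

Let $R'=(p',j')$ be a successor of $R=(p,j)$, and let $i$ be the class of the pair. A *label* of $(R,R')$ is any set of the form
$$M_0\cup M_1\cup\dots\cup M_i,\qquad M_t\in\mathcal M(P_t(R),\rho,t),$$
where $\rho$ is a power of two in $[2^{j'},2^j]$, the same for all $t$.

**The states.** A *chain* is a sequence of regions $R_0,\dots,R_m$, with $m\ge0$, in which each region is a successor of the previous one and
$$\prod_{t=1}^m g(R_{t-1},R_t)\le8n^4.$$
The family $\mathcal A$ consists of all sets
$$\{y\}\cup L_1\cup\dots\cup L_m,$$
where $y$ is any vertex, $R_0,\dots,R_m$ is a chain, and $L_t$ is a label of $(R_{t-1},R_t)$. In particular, every singleton is a state.

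**Proposition 3.2.** *The family $\mathcal A$ has $n^{O(\gamma)}$ members and can be listed in time $n^{O(\gamma)}$.*

*Proof.* Consider a pair of gap $g$ and class $i$. There are $j-j'+1\le g$ choices of $\rho$. By Proposition 3.1, the number of labels is at most
$$g\prod_{t\le i}m_t^{16\gamma}\le g\,m_i^{32\gamma}\le g^{65\gamma}.$$
Put $X=8n^4$. A chain then has at most $X^{65\gamma}$ labelings.

Now fix $R_0$, and give each chain starting at $R_0$ the weight $\prod_t g(R_{t-1},R_t)^{-3}$. This weight is at least $X^{-3}$. By Lemma 3.3, the chains with $m$ steps have total weight at most $2^{-m}$. So at most $2X^3$ chains start at $R_0$. There are $O(n\log n)$ choices of $R_0$ and at most $n$ choices of $y$, which proves the size bound.

Every nonempty prefix of a chain is a chain. A depth-first search therefore lists all labeled chains within the stated time. ∎

### 3.3 Completeness

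**Lemma 3.4.** *For every tree $H\subseteq G$ containing $r$, some tour in $\mathcal A$ of length $O(\alpha)\,c(H)$ visits all vertices of $H$.*

Root $H$ at $r$. Let $D(u)$ be the largest cost of a downward path that starts at $u$, counting $u$ itself. Then $1\le D(u)\le n^2$. Every vertex $x$ in the subtree of $u$ satisfies $c(x)\le D(u)$ and $d(u,x)\le2D(u)$.

For each non-leaf $v$, fix a child $v^*$ that maximizes $D$. Define the *budget*
$$b(v)=c(v)+\sum_{u\text{ child of }v,\ u\ne v^*}D(u).$$
Starting at $u$ and repeatedly moving to the starred child gives a path of cost $D(u)$. The paths that start at unstarred children are vertex-disjoint. Hence
$$\sum_v b(v)\le2c(H).\tag{4}$$

**Choosing the regions.** A child $u$ of $v$ is *shallow* if $u\ne v^*$ and $D(u)\le c(v)/32$. The root and the shallow vertices are called *anchors*. The anchor of a vertex $v$ is the last anchor on the path from $r$ to $v$, possibly $v$ itself.

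For an anchor $u$, let $j(u)$ be the integer with
$$4D(u)\le2^{j(u)}<8D(u).$$
Put $p(u)=\nu_{j(u)}(u)$ and $R(u)=(p(u),j(u))$.

**Claim 1.** *Let $u$ be a shallow child of $v$, and let $z$ be the anchor of $v$. Then $R(u)$ is a successor of $R(z)$, and $|\mathrm{out}(R(u))|\le|\mathrm{in}(R(z))|$.*

*Proof.* We have
$$2^{j(u)}<8D(u)\le c(v)/4\le D(z)/4\le2^{j(z)}/16.\tag{5}$$
In particular, $j(u)<j(z)$. Also $d(z,u)\le2D(z)\le2^{j(z)}/2$. Together with (3), this gives
$$\mathrm{out}(R(u))\subseteq B(u,5\cdot2^{j(u)})\subseteq B(z,2^{j(z)})\subseteq\mathrm{out}(R(z)).$$
So $R(u)$ is a successor of $R(z)$. By (3), $|B(z,2^{j(z)})|\le|\mathrm{in}(R(z))|$, which proves the second statement. ∎

**Claim 2.** *If $z_0=r,z_1,\dots,z_m$ are the anchors on a path from the root of $H$, in order, then $R(z_0),\dots,R(z_m)$ is a chain.*

*Proof.* Write $R_t=R(z_t)$. By Claim 1, each $R_t$ with $t\ge1$ is a successor of $R_{t-1}$. The product of the gaps is
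$$2^{j(z_0)-j(z_m)}\cdot\frac{\prod_{t=0}^{m-1}|\mathrm{out}(R_t)|}{\prod_{t=1}^{m}|\mathrm{in}(R_t)|}.$$
The first factor is at most $8n^2$. For $t\ge2$, Claim 1 bounds $|\mathrm{out}(R_t)|$ by the term $|\mathrm{in}(R_{t-1})|$ of the denominator. At most two terms of the numerator remain, and each is at most $n$. ∎

**Choosing the labels.** The next lemma describes how to visit the children of one vertex. Its proof is in Section 3.5.

**Lemma 3.5.** *Let $v$ be a non-leaf of $H$ with anchor $z$. We can assign a set $M(u)$ to every child $u$ of $v$, where $M(u)$ is a label of $(R(z),R(u))$ if $u$ is shallow and is empty otherwise, so that the following holds. For every $A\subseteq V$ there is a sequence of sets that*

1. *begins and ends with $A\cup\{v\}$;*
2. *contains $A\cup M(u)\cup\{u\}$ for every child $u$;*
3. *uses only sets $A\cup\{y\}$ and $A\cup M(u)\cup\{y\}$, with $y\in V$ and $u$ a child of $v$;*
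4. *has length at most $c(v^*)+O(\alpha)\,b(v)$.*

*Proof of Lemma 3.4.* Put $A(r)=\emptyset$, and $A(u)=A(v)\cup M(u)$ for each child $u$ of $v$. By Claim 2, $A(x)$ is a union of labels along a chain. Hence $A(x)\cup\{y\}$ is a state for every $x\in V(H)$ and every $y\in V$.

Apply Lemma 3.5 at each non-leaf $v$ with $A=A(v)$. By Property 3, the resulting sequence consists of states. Begin with the sequence of the root, or with $\{r\}$ alone if the root is a leaf. Going down the tree, insert the sequence of each non-leaf child $u$ at one occurrence of $A(u)\cup\{u\}$.

The result is a tour that visits all of $V(H)$. Its length is at most $\sum_v\big(c(v^*)+O(\alpha)b(v)\big)$, which is $O(\alpha)c(H)$ by (4). ∎

### 3.4 Soundness

The following lemma holds for arbitrary nonnegative costs and any family of states.

**Lemma 3.6.** *From a tour of length $\ell$ we can compute, in polynomial time, a tree of cost at most $c(r)+\ell$ that contains $r$ and all visited vertices.*

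*Proof.* Let the tour be $A_0,\dots,A_m$, and start with $X=\{r\}$. For $t=1,\dots,m$ and each $y\in A_t$, add to $X$ a path attaining $\min_{x\in A_{t-1}}\delta(x,y)$. By induction, $A_{t-1}\subseteq X$ before step $t$. So $G[X]$ stays connected, and the step increases its cost by at most $\lambda(A_{t-1},A_t)$. Return a spanning tree of $G[X]$. ∎

### 3.5 Proof of Lemma 3.5

Write $b=b(v)$. The sequence is a concatenation of excursions, each beginning and ending with $A\cup\{v\}$.

**Children that are not shallow.** For each such child $u$, move to $A\cup\{u\}$ and back. This costs at most $c(u)+c(v)$. If $u\ne v^*$, then $c(v)<32D(u)$, so the cost is at most $33D(u)$. The total for these children is at most $c(v^*)+33b$.

**Shallow children.** Suppose that $v$ has shallow children. Let $\rho$ be the power of two with $c(v)/2\le\rho<c(v)$. By (5), $\rho\in[2^{j(u)},2^{j(z)}]$ for every shallow child $u$. So the same $\rho$ may be used in all their labels.

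Give each shallow child $u$ the class of the pair $(R(z),R(u))$. From now on we consider only classes that contain a child. Write $P_i=P_i(R(z))$, and let $U_i$ and $\pi_i$ be the set and the nearest-point map of Section 3.1 for $(P_i,\rho)$.

If $u$ has class $i$, then $p(u)\in P_i$. By (3),
$$d(u,P_i)\le2^{j(u)+1}<16D(u)\le c(v)/2\le\rho.$$
Thus $x_u=\pi_i(u)$ is defined, and we call it the *gate* of $u$. Since $uv$ is an edge and $d(u,x_u)\le16D(u)$,
$$\delta(x_u,u)\le16D(u),\qquad\delta(v,x_u)\le17D(u),\qquad\delta(x_u,v)\le16D(u)+c(v)\le16b.\tag{6}$$

Let $Z_i$ be the set of gates of the children of class $i$. Taking $y=v$ in the definition of $\sigma$ shows that
$$\sigma(Z_i)\le17b.\tag{7}$$
If $v\notin U_i$, Lemma 3.1 gives a bag $K_i$ for $(P_i,\rho)$ that contains $Z_i$.

Every label $M(u)$ chosen below contains $v$ or $x_u$. To *serve* $u$ means to move from $A\cup M(u)$ to $A\cup M(u)\cup\{u\}$ and back. This costs at most $16D(u)$. Each shallow child is served once, at a total cost of at most $16b$. Since $M(u)$ is nonempty, $A\cup M(u)$ has the form required by Property 3.

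It remains to choose the labels and to reach the sets $A\cup M(u)$. There are three kinds of classes.

*Case 1: $v\in U_i$.* Give every child $u$ of class $i$ the label $M(u)=\{v\}$. This is a member of the gadget $\mathcal M(P_i,\rho,i)$, and we take the empty set from the lower gadgets. Here $A\cup M(u)=A\cup\{v\}$, so these children are served with no further movement.

*Case 2: $v\notin U_i$ and $q_i=1$.* Let $I$ be the set of all such classes, and suppose it is nonempty. We handle them in a single excursion. For $i\in I$, put
$$W_i=\bigcup_{t\in I,\ t\le i}Z_t,$$
and give every child of class $i$ the label $W_i$. This is a valid label because $Z_t\in\mathcal B(K_t,1)$ for every $t\in I$.

Move from $A\cup\{v\}$ to $A\cup W_{\max I}$. By (6), this costs at most $17b$. Go through the classes of $I$ in decreasing order, serving the children of class $i$ from $A\cup W_i$. Passing to the next class only drops vertices, so it is free. Finally return to $A\cup\{v\}$ from a remaining gate, at cost at most $16b$. Apart from serving, the excursion costs at most $33b$.

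*Case 3: $v\notin U_i$ and $q_i\ge2$.* By Lemma 3.2 and (7), $Z_i$ is covered by at most $2q_i$ sets $Y\in\mathcal B(K_i,q_i)$ with $\sigma(Y)\le17b$. For each child $u$ of class $i$, let $M(u)$ be one of these sets that contains $x_u$. It is a member of $\mathcal M(P_i,\rho,i)$ and hence a valid label.

We make one excursion for each set $Y$ that is used. Let $y$ be a center of $Y$, and let $x_u\in Y$ be the gate of a child assigned to it. Move along
$$A\cup\{v\}\ \to\ A\cup\{y\}\ \to\ A\cup Y\ \to\ A\cup\{v\},$$
and serve the assigned children while at $A\cup Y$. The first move costs at most
$$\delta(v,x_u)+\delta(x_u,y)\le17b+\delta(y,x_u)+c(y)\le17b+\sigma(Y)\le34b.$$
The second costs at most $\sigma(Y)\le17b$, and the third at most $\delta(x_u,v)\le16b$. Apart from serving, the excursion costs at most $67b$. By (1), there are at most $24\alpha$ such excursions over all classes.

Properties 1–3 hold by construction. The total length is at most
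$$c(v^*)+33b+16b+33b+24\alpha\cdot67b=c(v^*)+O(\alpha)\,b.\qquad∎$$

### 3.6 General costs

*Proof of Theorem 1.2.* For each positive node cost $\mu\ge c(r)$, let $G_\mu$ be the component of $r$ among the vertices of cost at most $\mu$. Give it the costs
$$c_\mu(v)=\max\{1,\lceil n\,c(v)/\mu\rceil\}\in\{1,\dots,n\}.$$
Every minor of $G_\mu$ is a minor of $G$, so the construction applies and produces a family $\mathcal A_\mu$. Output the union of these families together with all singletons. There are at most $n$ values of $\mu$, so Proposition 3.2 gives the size and the running time.

Let $H$ be a tree containing $r$, and let $\mu$ be its largest node cost. If $\mu=0$, a depth-first traversal of $H$ through singleton states has length zero.

Otherwise $H\subseteq G_\mu$. Lemma 3.4 gives a tour whose length, measured in $(G_\mu,c_\mu)$, is $O(\alpha)c_\mu(H)$. Every vertex of $G_\mu$ satisfies
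$$c(v)\le\frac\mu n\,c_\mu(v)\le c(v)+\frac\mu n.$$
The length of this tour in $(G,c)$ is therefore at most $O(\alpha)(c(H)+\mu)=O(\alpha)c(H)$. ∎

## 4 Solving the instance via Group ATSP

*Proof of Theorem 1.1.* Form the complete digraph on $\mathcal A$ with arc lengths $\lambda$ and root $\{r\}$. Its $i$-th group consists of the states that meet $S_i$.

Let $H$ be an optimal tree. By completeness, some tour of length at most $\alpha c(H)$ visits $V(H)$. A set of at most $\min\{n,k\}$ vertices of $H$ meets all groups. Choosing one state of the tour for each of these vertices, we can apply Theorem 2.1 with $s\le\min\{n,k\}$.

We obtain a tour of length $O(\alpha\log\min\{n,k\}\log k)\,c(H)$ that visits a vertex of every $S_i$. Lemma 3.6 turns it into a feasible tree, at an additional cost of at most $c(r)\le c(H)$. ∎

*Proof of Corollary 1.1.* For $\alpha=1$ we have $\gamma=1+a/\log a$. For $\alpha=\lceil\sqrt a\,\rceil$ we have $\gamma=O(1)$. Combining Theorems 1.1 and 1.2 with $a=w$ or $a=O(h\sqrt{\log h})$ gives the four rows.

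The value of $a$ need not be known. The hypothesis on minors was used only to bound the size of the bags. The bags do not depend on $a$ or $\alpha$, and only polynomially many pairs $(P,\rho)$ occur over all values of $\mu$. So we first compute all bags. We then run the construction with the least $\hat a\ge2$ such that every bag has at most $\hat a+1$ elements. By Lemma 3.1, $\hat a\le a$, so the stated bounds hold.

Finally, suppose that edges have costs too. Subdivide each edge and move its cost to the new vertex. The new graph has at most $n^2$ vertices. In a minor of it with minimum degree at least 3, every branch set contains an original vertex, so that minor is also a minor of $G$. The hypothesis of Theorem 1.2 is therefore preserved for every $a\ge2$. ∎
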